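# A One-Pass Proof of the Residual-OI Transfer Theorem for Counterfactual Fairness in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender can audit only *estimated* counterfactual residuals, although its fairness is defined through the true ones. The transfer theorem of Li and Zou (2026) connects the two. Its proof uses graph coloring, Hölder's inequality, Hoeffding's lemma, and a coupling for mixing processes. We give a simpler proof that uses none of these tools. After the usual doubly robust identity, we apply one scalar inequality to each logged instance in time order. The resulting bound has explicit constants and fewer terms. When the conditioning includes the past log, it requires no temporal mixing.

## 1. Introduction

An online link recommender decides which candidate links a user sees, and so influences which links form. The COPF framework of Li and Zou (2026) therefore measures fairness through the effect of showing a candidate. It estimates this effect with graph-aware doubly robust (GA-DR) pseudo-outcomes. It then checks that no auditor in a finite family $\mathcal H$ correlates with the estimated residuals, a property called residual outcome indistinguishability (Residual-OI).

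The main result of that paper, Theorem 4.5, says that this check also controls the true residual $r$. If the audit passes at level $\varepsilon_T$, then with high probability

$$
\sup_{h\in\mathcal H}\big|\mathbb E_{\rm GA}[h\,r]\big|
\le \varepsilon_T+c_1\varepsilon_e\varepsilon_\mu+c_2(\varepsilon_e^2+\varepsilon_\mu^2)
+c_3\sqrt{\frac{\tau_{\rm mix}\log|\mathcal H|}{W_{\rm eff}}}+c_4\beta_T. \tag{1}
$$

Here $\varepsilon_e$ and $\varepsilon_\mu$ are nuisance errors, $\tau_{\rm mix}$ is a mixing time, $W_{\rm eff}$ is the effective sample size, and $\beta_T$ is a confidence radius. The difficulty is that logged instances are dependent. The work lies in two supporting results, their Lemma 4.2 and Theorem D.4, and we assume neither.

Our proof has three steps: (i) compute the conditional bias of one pseudo-outcome; (ii) show that an exponential of the running noise has nonincreasing expectation; and (iii) apply Markov's inequality and a union bound. The simplification is in step (ii). When an instance is added, we divide its few dependent predecessors out of the exponential, and the instance has mean zero against what remains. The log is never split into independent classes or coupled to an independent copy.

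## 2. Related Work

**Auditing counterfactual residuals.** The model, the transfer theorem, and its fairness corollary are due to Li and Zou (2026). Theirs is the only earlier proof we know. Kern et al. (2024) and Whitehouse et al. (2024) study multiaccuracy and calibration with pseudo-outcomes in other settings.

**Doubly robust estimation from adaptive logs.** The bias identity in Lemma 4.1 is classical (Robins et al., 1994; Dudík et al., 2011), and Li and Zou use it too. Treating centered doubly robust scores as martingale differences is standard for adaptive experiments (Hadad et al., 2019; Waudby-Smith et al., 2022; Saco, 2026). We borrow that viewpoint to remove mixing. Candidates in the same round are dependent, however, so their individual scores need not be martingale differences.

**Concentration under local dependence.** The Hoeffding inequality for dependency graphs is due to Janson (2004). His proof, the proof of Pelekis et al. (2015), and the one given by Li and Zou all cover the graph by independent sets. Our induction instead extends the argument of Hoeffding (1963) and Azuma (1967). Its closest relatives are the inequalities of Rio (2000) and Delyon (2009), which pay for dependence through an additive cross term. Deleting a variable's neighborhood is a familiar device from Stein (1972) and Suen (1990). For a fixed dependency graph and fixed ranges, the bound in Lemma 4.2 is known. What we add is a short derivation that also permits a predictable graph and predictable ranges.

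## 3. Problem Setup

Number the candidate instances of an audit window $i=1,\dots,n$ in time order, breaking ties within a round in a fixed way. Instance $i$ has a context $W_i$, which includes a score $\hat p_i$ and a group label $A_i$. It also has an exposure $D_i\in\{0,1\}$ and potential outcomes $Y_i^{(0)},Y_i^{(1)}\in[0,1]$. We observe $Y_i=Y_i^{(D_i)}$. Under spillovers, $Y_i^{(a)}$ is the own-exposure, policy-marginal counterfactual of Li and Zou.

### 3.1 Prequential logging and identifiability

Let $\mathcal F_1^-\subseteq\dots\subseteq\mathcal F_n^-$ be the pre-outcome filtration, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i^-]$. A quantity indexed by $i$ is *predictable* if it is $\mathcal F_i^-$-measurable. Under the logging protocol with online cross-fitting, the following are predictable:

- the context $W_i$ and the effect-centering target $\tau(W_i)$;
- the logged propensities $\hat e_i^{(a)}$ and the outcome estimates $\hat\mu_{a,i}$;
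- the weights $w_i\ge0$, which are bounded and not all zero.

Put $e_i^{(a)}=\Pr(D_i=a\mid\mathcal F_i^-)$ and $\mu_{a,i}=\mathbb E_iY_i^{(a)}$. The nuisance errors are uniform bounds $|\hat e_i^{(a)}-e_i^{(a)}|\le\varepsilon_e$ and $|\hat\mu_{a,i}-\mu_{a,i}|\le\varepsilon_\mu$.

**Assumption 3.1 (Local identifiability).**

**(i) Overlap.** The clipped propensities satisfy $\hat e_i^{(a)}\ge\underline e>0$.

**(ii) Local ignorability.** Given $\mathcal F_i^-$, the exposure $D_i$ is independent of $(Y_i^{(0)},Y_i^{(1)})$.

**(iii) Bounded dependence.** There is a graph on the instances, of maximum degree at most $d$, in which the set $P_i$ of neighbors $j<i$ is predictable. Given $\mathcal F_i^-$, the pair $(D_i,Y_i)$ is independent of the family $\{(D_j,Y_j):j<i,\ j\notin P_i\}$.

Li and Zou state ignorability and define $\mu_a$ given $W_i$, but their proof uses both given the pre-outcome information. We state the form that is used, and Appendix D shows that the distinction matters. Part (iii) is a one-sided version of the dependency-graph condition in their proof. There $d+1\le C(\kappa+1)\tau_{\rm mix}$, where $\kappa$ is the local dependency degree and $C$ is a constant (Appendix A).

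**Definition 3.2 (GA-DR residuals and averages).** The pseudo-outcomes are

$$
\tilde\Gamma_i^{(a)}=\hat\mu_{a,i}+\frac{\mathbf 1\{D_i=a\}}{\hat e_i^{(a)}}\,(Y_i-\hat\mu_{a,i}).
$$

The true residuals are $r_i^{(0)}=Y_i^{(0)}-\hat p_i$ and $r_i^{(\Delta)}=Y_i^{(1)}-Y_i^{(0)}-\tau(W_i)$. Replacing each $Y_i^{(a)}$ by $\tilde\Gamma_i^{(a)}$ gives $\hat r_i^{(0)}$ and $\hat r_i^{(\Delta)}$. We write $(r,\hat r)$ for either pair. With $\bar w_i=w_i/\sum_jw_j$ and $Q=\sum_iw_i^2$, set

$$
\widehat{\mathbb E}_{\rm GA}[Z]=\sum_i\bar w_iZ_i,\qquad
\mathbb E_{\rm GA}[Z]=\sum_i\bar w_i\,\mathbb E_iZ_i,\qquad
W_{\rm eff}=\frac{(\sum_iw_i)^2}{Q}.
$$

The population average $\mathbb E_{\rm GA}$ is that of Li and Zou's Definition D.3. Let $B$ be a constant with $|\hat r_i|\le B$. They assume $B=1$. The value $B=2+1/\underline e$ is always valid when $\hat\mu_{a,i}\in[0,1]$ and $|\tau|\le1$.

**Definition 3.3 (Counterfactual fairness gaps).** For a slice $S$ of positive mass $\mathbb E_{\rm GA}[\mathbf 1_S]$, write $\mathbb E_{\rm GA}[Z\mid S]=\mathbb E_{\rm GA}[\mathbf 1_SZ]/\mathbb E_{\rm GA}[\mathbf 1_S]$. Let $\tau_s=\mathbb E_{\rm GA}[Y^{(1)}-Y^{(0)}\mid A=s]$. For a score bucket $I$ and a target $\tau_{\min}$, the gaps are

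$$
g^{\rm TE}_{s,s'}=|\tau_s-\tau_{s'}|,\qquad
g^{\rm Min}_s=[\tau_{\min}-\tau_s]_+,\qquad
g^{\rm Cal}_{s,I}=\big|\mathbb E_{\rm GA}[r^{(0)}\mid A=s,\hat p\in I]\big|.
$$

## 4. Methodology

### 4.1 Residual-OI Certificates

Fix a finite family $\mathcal H$ of auditors, each mapping contexts to $[-1,1]$. A *certificate* is a number $\varepsilon_T$, possibly computed from the log, such that

$$
\sup_{h\in\mathcal H}\big|\widehat{\mathbb E}_{\rm GA}[h\,\hat r]\big|\le\varepsilon_T. \tag{2}
$$

We need no rate for $\varepsilon_T$ and no property of the routine that attains it.

### 4.2 Theory: from the certificate to the true residual in one pass

The gap between $\hat r_i$ and $\mathbb E_ir_i$ is the sum of a bias $\mathbb E_i[\hat r_i-r_i]$ and a noise $\hat r_i-\mathbb E_i\hat r_i$. One lemma handles each. The proofs are in Appendix B.

**Lemma 4.1 (Conditional bias).** *Under Assumption 3.1(i)–(ii), $|\mathbb E_i[\hat r_i-r_i]|\le2\varepsilon_e\varepsilon_\mu/\underline e$.*

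**Lemma 4.2 (One-pass exponential bound).** *Consider a possibly random graph on $\{1,\dots,n\}$ of maximum degree at most $d$, and let $P_i$ be the set of neighbors $j<i$. Let $x_i,\alpha_i$ be bounded random variables with $|x_i|\le\alpha_i$. Suppose that for each $i$ there is a $\sigma$-field $\mathcal G_i$ such that*

- *$\mathbb E[x_i\mid\mathcal G_i]=0$;*
- *$\alpha_j$ and $P_j$ for $j\le i$, and $x_j\mathbf 1\{j\notin P_i\}$ for $j<i$, are $\mathcal G_i$-measurable.*

*Then*

$$
\mathbb E\exp\Big(\sum_ix_i-\frac{d+1}{2}\sum_i\alpha_i^2\Big)\le1.
$$

**Theorem 4.3 (Transfer).** *Suppose Assumption 3.1 and (2) hold, and let $\delta\in(0,1)$. If $Q$ is $\mathcal F_1^-$-measurable, then with probability at least $1-\delta$,*

$$
\sup_{h\in\mathcal H}\big|\mathbb E_{\rm GA}[h\,r]\big|
\le\varepsilon_T+\frac{2\varepsilon_e\varepsilon_\mu}{\underline e}
+2B\sqrt{\frac{2(d+1)\log(2|\mathcal H|/\delta)}{W_{\rm eff}}}. \tag{3}
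$$

*For arbitrary predictable weights and any constant $q>0$, the same holds with the last term multiplied by $\theta=(Q+q)/(2\sqrt{Qq})$.*

**Remark 4.4 (Recovering the original bound).** Li and Zou begin their concentration proof by conditioning so that all weights are fixed, which falls under the first case of Theorem 4.3. For $|\mathcal H|\ge2$ we have $\log(2|\mathcal H|/\delta)\le\log_2(4/\delta)\log|\mathcal H|$. Hence (3) gives (1) with

$$
c_1=2/\underline e,\qquad c_3=2B\sqrt{2C(\kappa+1)\log_2(4/\delta)},\qquad c_2=c_4=0.
$$

For any $\mathcal H$, with $B=1$ and $\delta\le1/2$, the last term of (3) is also at most a constant times their explicit confidence radius (Definition D.1). Nothing is therefore lost in the dependence on $\delta$ or $\kappa$.

As worded, their theorem lists a deviation bound among its hypotheses. In that form it follows for all weights from inequality (5) below. Without that hypothesis, the factor $\theta$ cannot be dropped for weights that adapt to outcomes (Appendix D).

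**Corollary 4.5 (Counterfactual fairness).** *Suppose (3) holds for both residuals, with right side at most $R$. Let $\mathcal H$ contain the indicators of the audited groups and group–bucket slices, whose masses are at least $p^{\rm g}_{\min}$ and $p^{\rm gb}_{\min}$ respectively. Put $m_s=\mathbb E_{\rm GA}[\tau(W)\mid A=s]$. Then*

$$
g^{\rm Cal}_{s,I}\le\frac R{p^{\rm gb}_{\min}},\qquad
g^{\rm Min}_s\le\Big[\tau_{\min}-m_s+\frac R{p^{\rm g}_{\min}}\Big]_+,
$$

*and $g^{\rm TE}_{s,s'}\le2R/p^{\rm g}_{\min}$ whenever $m_s=m_{s'}$.*

The original proof and ours share the bias identity and the final Markov and union bounds. The original also colors a time-lagged dependency graph, bounds each color class, recombines the classes by Hölder's inequality, and appeals to a Berbee-type coupling. It applies the resulting concentration bound to each arm and again to the residual. Here Lemma 4.2 is the only concentration result, and it is applied to the residual alone.

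## 5. Conclusion and Future Work

The transfer theorem follows from the doubly robust identity and a single induction along the log. Because its target is an average of conditional means, dependence on anything already conditioned on costs nothing.

Like the original result, ours concerns the audited window and a fixed auditor family. It does not predict the gaps in later windows. The bound also scales with the range $B$, which can be large when exploration is rare, so a version of Lemma 4.2 with conditional variances would be useful.

## Impact Statement

This paper simplifies the analysis of an existing fairness certificate. The certificate remains only as reliable as the logged propensities and the identifiability assumptions behind it.

# Appendix

**Appendix roadmap.** Appendix A relates Assumption 3.1(iii) to the original dependence conditions. Appendix B proves all results of Sec. 4.2 and uses no other appendix. Appendix C treats approximate mixing when past outcomes are left out of the conditioning. Appendix D examines adaptive weights and the choice of conditioning.

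## A. Checking the Dependence Condition

Li and Zou use pre-outcome information instance by instance in Definition D.3, and for the whole window at once in the proof of Theorem D.4. Our setup allows both.

**Conditioning on the past log.** Let $\mathcal F_i^-$ contain all earlier rounds and the pre-exposure data of the current round. Earlier rounds are then known, so (iii) restricts only candidates in the same round. Thus $d$ is the within-round dependency degree, and no temporal condition is needed. Top-$K$ sampling joins all candidates of a round, a dependence that their Remark C.6 counts in $\kappa$. In that case (iii) holds automatically with $d\le\kappa$.

**Conditioning on the window.** Let every $\mathcal F_i^-$ equal one $\sigma$-field $\mathcal F^-$ containing the contexts, weights, and policy information of the window. Under this conditioning, their proof uses a dependency graph with $d+1\le C(\kappa+1)\tau_{\rm mix}$. In a dependency graph, each instance is independent of the family of all its non-neighbors (Janson, 2004). This implies (iii).

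## B. Proofs supporting Sec. 4.2

**Proof of Lemma 4.1.** Since $Y_i=Y_i^{(a)}$ on $\{D_i=a\}$, ignorability gives

$$
\mathbb E_i\big[\mathbf 1\{D_i=a\}(Y_i-\hat\mu_{a,i})\big]=e_i^{(a)}(\mu_{a,i}-\hat\mu_{a,i}).
$$

Therefore

$$
\big|\mathbb E_i[\tilde\Gamma_i^{(a)}-Y_i^{(a)}]\big|
=\frac{|e_i^{(a)}-\hat e_i^{(a)}|\;|\mu_{a,i}-\hat\mu_{a,i}|}{\hat e_i^{(a)}}
\le\frac{\varepsilon_e\varepsilon_\mu}{\underline e}.
$$

The difference $\hat r_i-r_i$ is a signed sum of at most two terms $\tilde\Gamma_i^{(a)}-Y_i^{(a)}$. ∎

**Proof of Lemma 4.2.** We first show that for $|x|\le\alpha$ and $|y|\le\gamma$,

$$
e^{x-\alpha^2/2-\alpha\gamma}\le1+c\,x\,e^{-y},
\qquad c=c(\alpha,\gamma)=\frac{\tanh\alpha}{\alpha}\cdot\frac{e^{-\alpha\gamma}}{\cosh\gamma}\in(0,1], \tag{4}
$$

where $(\tanh\alpha)/\alpha$ is read as $1$ at $\alpha=0$. Put $z=x(\tanh\alpha)/\alpha$, so that $|z|\le\min(1,\alpha)$. Convexity on $[-\alpha,\alpha]$ gives

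$$
e^x\le(1+z)\cosh\alpha\le(1+z)\,e^{\alpha^2/2}.
$$

Since $e^{-y}$ lies within $\sinh\gamma$ of $\cosh\gamma$, we have $|1-e^{-y}/\cosh\gamma|\le\tanh\gamma\le\gamma$. Hence

$$
1+z\le1+\alpha\gamma+\frac{ze^{-y}}{\cosh\gamma}\le e^{\alpha\gamma}+\frac{ze^{-y}}{\cosh\gamma}.
$$

The last two displays give (4).

Now put $y_i=\sum_{j\in P_i}x_j$ and $\gamma_i=\sum_{j\in P_i}\alpha_j$, and define

$$
M_i=\exp\sum_{j\le i}\Big(x_j-\frac{\alpha_j^2}2-\alpha_j\gamma_j\Big),\qquad M_0=1.
$$

By (4),

$$
M_i\le M_{i-1}+\big[c(\alpha_i,\gamma_i)\,M_{i-1}e^{-y_i}\big]\,x_i.
$$

The factor $e^{-y_i}$ cancels from $M_{i-1}$ every $x_j$ with $j\in P_i$. The bracket is therefore $\mathcal G_i$-measurable, and it is bounded, so the last term has mean zero. It follows that $\mathbb EM_n\le\mathbb EM_0=1$. The lemma follows because

$$
\sum_i\alpha_i\gamma_i=\sum_{\text{edges }\{i,j\}}\alpha_i\alpha_j
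\le\sum_{\text{edges }\{i,j\}}\frac{\alpha_i^2+\alpha_j^2}2\le\frac d2\sum_i\alpha_i^2. \qquad∎
$$

**Proof of Theorem 4.3.** Put $\xi_i=\hat r_i-\mathbb E_i\hat r_i$ and $S_h=\sum_iw_ih(W_i)\xi_i$. Multiply the identity $\mathbb E_ir_i=\hat r_i-\mathbb E_i[\hat r_i-r_i]-\xi_i$ by $\bar w_ih(W_i)$ and sum over $i$. By (2) and Lemma 4.1,

$$
\big|\mathbb E_{\rm GA}[h\,r]\big|\le\varepsilon_T+\frac{2\varepsilon_e\varepsilon_\mu}{\underline e}+\frac{|S_h|}{\sum_iw_i}. \tag{5}
$$

It remains to bound $S_h$. In the first case of the theorem take $q=Q$, so that $\theta=1$. In both cases set

$$
L=\log\frac{2|\mathcal H|}\delta,\qquad
\lambda=\sqrt{\frac{2L}{(d+1)q}},\qquad
\alpha_i=\lambda w_i,\qquad
x_i=\pm\frac{\alpha_ih(W_i)\xi_i}{2B},
$$

with one sign for all $i$. Then $\alpha_i$ is bounded and predictable, and $|x_i|\le\alpha_i$.

Let $\mathcal G_i$ be generated by $\mathcal F_i^-$ and the variables $(D_j,Y_j)\mathbf 1\{j\notin P_i\}$ for $j<i$. Each $x_j$ is a function of $(D_j,Y_j)$ and $\mathcal F_j^-$-measurable quantities. So the measurability condition of Lemma 4.2 holds, and Assumption 3.1(iii) gives $\mathbb E[x_i\mid\mathcal G_i]=\mathbb E_ix_i=0$.

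By Lemma 4.2 and Markov's inequality, for each auditor and each sign,

$$
\Pr\Big(\pm\frac{\lambda S_h}{2B}-\frac{(d+1)\lambda^2Q}2>L\Big)\le e^{-L}=\frac\delta{2|\mathcal H|}.
$$

By a union bound, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
|S_h|\le2B\Big(\frac L\lambda+\frac{(d+1)\lambda Q}2\Big)=2B\,\theta\sqrt{2(d+1)LQ}. \tag{6}
$$

Substitute this into (5) and use $\sqrt Q/\sum_iw_i=W_{\rm eff}^{-1/2}$. ∎

**Proof of Corollary 4.5.** Take $h$ to be a slice indicator in (3) and divide by the mass of the slice. For $r^{(0)}$ this is the calibration bound. For $r^{(\Delta)}$ it gives $|\tau_s-m_s|\le R/p^{\rm g}_{\min}$. The other two bounds follow from the monotonicity of $[\,\cdot\,]_+$ and the triangle inequality. ∎

## C. Approximate Mixing

Approximate mixing matters only if the conditioning omits past outcomes, and even then no coupling is needed. Condition on the window as in Appendix A. Suppose that, under the conditional law, the rounds have $\beta$-mixing coefficient $\beta(\tau_{\rm mix})\le\varepsilon_{\rm mix}$.

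Let $\mathcal K_i$ be generated by $\mathcal F^-$ and all rounds at least $\tau_{\rm mix}$ before that of instance $i$. Take any graph satisfying (iii) for the filtration $(\mathcal K_i)$. Joining all instances fewer than $\tau_{\rm mix}$ rounds apart always works. Under Top-$K$ sampling a round has at most $\kappa+1$ instances, so this choice has $d+1\le2(\kappa+1)\tau_{\rm mix}$.

The proof of (6) did not use ignorability, so it applies to $\hat r_i-\mathbb E[\hat r_i\mid\mathcal K_i]$. For every $h$, this change of centering alters $S_h/\sum_iw_i$ by at most

$$
\sum_i\bar w_i\,\big|\mathbb E[\hat r_i\mid\mathcal K_i]-\mathbb E[\hat r_i\mid\mathcal F^-]\big|.
$$

By the definition of $\beta$ and the bound $|\hat r_i|\le B$, this sum has expectation at most $2B\varepsilon_{\rm mix}$. By Markov's inequality, (3) holds with probability at least $1-2\delta$ after adding $2B\varepsilon_{\rm mix}/\delta$. At a fixed confidence level, this is the $O(\varepsilon_{\rm mix})$ term that Li and Zou include in their confidence radius, so it is absorbed in $c_4\beta_T$.

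## D. Adaptive Weights and the Choice of Conditioning

**Choosing $q$.** We have $\theta\le5/4$ whenever $q/4\le Q\le4q$. The form (1) therefore holds for random weights whenever $Q$ concentrates. For example, suppose the weights are at most $w_{\max}$ and have a fixed dependency graph of degree at most $d$. Then $\operatorname{Var}Q\le(d+1)w_{\max}^2\,\mathbb EQ$. With $q=\mathbb EQ$, Chebyshev's inequality gives $\Pr(\theta>5/4)\le2(d+1)w_{\max}^2/\mathbb EQ$.

With no information about $Q$, one can take the standard union bound over scales (see Howard et al., 2021). For each $k\in\mathbb Z$, apply Theorem 4.3 with $q=4^k$ and failure probability $\delta_k=\delta/(4+4k^2)$. Since $\sum_k\delta_k\le\delta$, we may then choose $k=\lfloor\log_4Q\rfloor$. Thus (3) holds for all predictable weights if its last term is multiplied by $5/4$ and $\delta$ is replaced by $\delta_k$ inside the logarithm.

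**A test stream.** Both examples below have two candidates per round, one of which is exposed uniformly at random. All potential outcomes in round $t$ equal $U_t$, where the $U_t$ are independent fair bits. We take $\hat\mu_{a,i}=1/2$, the auditor $h\equiv1$, and the residual $r^{(0)}$.

**The factor $\theta$ cannot be dropped.** Let $U_t$ be revealed only after the exposure in round $t$, and log exact propensities. Then $\varepsilon_e=\varepsilon_\mu=0$, and the two values of $\tilde\Gamma^{(0)}$ in round $t$ average to $U_t$. Set $\hat p_1=\tfrac12$ and $\hat p_t=\tfrac12+\tfrac34(U_{t-1}-\tfrac12)$ for $t\ge2$. Contexts, exposures, and outcomes are then 1-dependent across rounds.

Let $X_t=\sum_{s\le t}(U_s-\tfrac12)$. Fix $\Lambda>2$, and let $\nu$ be the first $t\ge1$ with $|X_t|\ge\Lambda\sqrt t$. It is almost surely finite by the law of the iterated logarithm. Give round $t$ the predictable weight $\mathbf 1\{t\le\nu\}$. With probability tending to one as the window grows, $\nu$ falls inside it. On that event $W_{\rm eff}=2\nu$ and

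$$
\mathbb E_{\rm GA}[r]=-\frac{3X_{\nu-1}}{4\nu},\qquad
\widehat{\mathbb E}_{\rm GA}[\hat r]=\frac{X_\nu-\frac34X_{\nu-1}}\nu.
$$

Since $|X_\nu-X_{\nu-1}|=\tfrac12$,

$$
\big|\mathbb E_{\rm GA}[r]\big|-\big|\widehat{\mathbb E}_{\rm GA}[\hat r]\big|
\ge\frac{|X_{\nu-1}|-1}{2\nu}\ge\frac{\Lambda-3/2}{\sqrt{2W_{\rm eff}}}.
$$

As $\Lambda$ is arbitrary, no bound $\varepsilon_T+c\,W_{\rm eff}^{-1/2}$ with a fixed constant $c$ holds for all predictable weights.

**Conditioning on the context alone is not enough.** Now let $U_t$ be visible in the pre-decision graph but absent from the context. Measured against $\mathbb E[Y^{(0)}\mid W]=\tfrac12$, the outcome error is zero. Give round $t$ the weight $U_t$, and log $\hat e^{(0)}=\tfrac12+\eta$ for a small $\eta>0$.

In each round of positive weight, the two values of $\tilde\Gamma^{(0)}$ average to $(1+\eta)/(1+2\eta)$. Choose this constant as the score. Then (2) holds with $\varepsilon_T=0$, while $\mathbb E_{\rm GA}[r]=\eta/(1+2\eta)$. As the window grows, the right side of (1) tends to $c_2\eta^2$, which is smaller for small $\eta$. So (1) can fail if $\varepsilon_\mu$ is measured given the context alone, which is why Sec. 3.1 measures it given the pre-outcome information.
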